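# NONLINEAR LEAST SQUARES WITHOUT TERMWISE LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The central limit theorem of Pollard and Radchenko for nonlinear least squares needs only two moments for the errors, but it assigns a separate Lipschitz constant to the gradient of each regression function. This paper determines the cost of imposing smoothness only on the regression surface as a whole. For arbitrary independent errors it finds, up to constants, the worst-case tail of the supremum of the noise over a smooth $p$-dimensional surface. For iid errors with zero mean and finite variance, it follows that consistent estimators remain asymptotically linear throughout the larger class of models if and only if $p\le3$, or $p=4$ and the error tail is $O(1/(x^2\log x))$, or $p\ge5$ and the tail is $O(x^{-p/2})$. The same inequality gives the exact tail condition for root-$n$ consistency in all bi-Lipschitz models.

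## 1. INTRODUCTION

Suppose a vector $y$ in $\mathbb R^n$ is generated as

$$y=f(\theta_0)+u,\qquad \theta_0\in\Theta\subseteq\mathbb R^p,$$

where $f=(f_1,\dots,f_n)'$ is a known deterministic function and the errors $u_i$ are independent. Write $|\cdot|$ for the Euclidean norm of a vector or array, and $\nabla^kf$ for the array of all $k$th order partial derivatives of all the $f_i$. The least squares estimator (LSE) $\widehat\theta_n$ is any measurable minimizer of $|y-f(\theta)|$; we assume that one exists.

Let $D=\nabla f(\theta_0)$, an $n\times p$ matrix, and let $\gamma_n=|D|$. Call the LSE *asymptotically linear* if

$$\gamma_n(\widehat\theta_n-\theta_0)=\gamma_n(D'D)^{-1}D'u+o_p(1).$$

Pollard and Radchenko (2006, Theorem 4), generalizing a theorem of Wu (1981), proved this property for a consistent LSE when the errors have zero means and bounded variances, $\gamma_n\to\infty$, and $D'D$ is well conditioned. They allowed $\gamma_n$ to grow arbitrarily slowly; in their main example, $\gamma_n^2$ is of order $\log n$. For the Euclidean metric on $\Theta$, their smoothness assumption reads

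$$\sum_{i\le n}\ \sup_{\theta_1\ne\theta_2}\frac{|\nabla f_i(\theta_1)-\nabla f_i(\theta_2)|^2}{|\theta_1-\theta_2|^2}=O(\gamma_n^2),\tag{1}$$

with suprema over a neighborhood of $\theta_0$. Termwise conditions of this kind replace the subgaussian assumption of Van de Geer (1990). They remain in use; see Wang (2026, Lemma 4.5).

Can the supremum in (1) be moved outside the sum? The resulting condition is geometrically the natural one, being invariant under rotations of $\mathbb R^n$. It is the case $s=2$ of the following definition.

**Definition 1.** Let $s\ge2$ be an integer. A model, whose $f_i$ may depend on $n$, is *$s$-regular with scale $\gamma_n$* if $f$ is of class $C^{s-1}$ on a fixed ball $\mathcal N\subseteq\Theta$ centered at $\theta_0$, and

(i) $\gamma_n=|D|\to\infty$, and the smallest eigenvalue of $\gamma_n^{-2}D'D$ is eventually bounded away from zero;

(ii) $|\nabla^kf(\theta_0)|=O(\gamma_n)$ for $1\le k<s$, and $\nabla^{s-1}f$ has Lipschitz constant $O(\gamma_n)$ on $\mathcal N$.

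The analogue for $s=1$ is a classical assumption: for positive constants $k_1,k_2$ and all large $n$,

$$k_1n|\theta_1-\theta_2|^2\le|f(\theta_1)-f(\theta_2)|^2\le k_2n|\theta_1-\theta_2|^2\qquad\text{on }\Theta.\tag{2}$$

For iid errors the answer depends on the following tail condition, with $x\to\infty$:

$$T(p,s):\qquad\begin{cases}\text{no restriction}&\text{if }p<2s,\\ \mathbb P\{|u_1|>x\}=O\big(1/(x^2\log x)\big)&\text{if }p=2s,\\ \mathbb P\{|u_1|>x\}=O(x^{-p/s})&\text{if }p>2s.\end{cases}$$

**Theorem 1.** *Let $u_1,u_2,\dots$ be iid with zero mean and finite variance.*

(a) *We have $\sqrt n(\widehat\theta_n-\theta_0)=O_p(1)$ in every model satisfying (2) if and only if $T(p,1)$ holds.*

(b) *Let $s\ge2$. Every consistent LSE in every $s$-regular model is asymptotically linear if and only if $T(p,s)$ holds.*

*When the relevant condition fails, there is a counterexample given by a single sequence of $C^\infty$ functions $f_1,f_2,\dots$ on the unit ball. Its regression surface stays within distance one of a $p$-dimensional plane, and its LSE is consistent, but $\gamma_n|\widehat\theta_n-\theta_0|\to\infty$ in probability along a subsequence.*

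Thus finite variance always permits the interchange in (1) exactly when $p\le3$. For Student errors with $\nu>2$ degrees of freedom, the conditions in (a) and (b) become $p\le\nu$ and $p\le s\nu$, equality included.

> **Remark.** At $p=2s$, finite variance does not imply $T(p,s)$: put masses proportional to $(kx_k)^{-2}$ at $\pm x_k$, where $x_k=\exp(k^3)$. Note also that the curvatures of Bates and Watts (1980) are $O(1/\gamma_n)$ near $\theta_0$ in a smooth 2-regular model. For $p\ge4$, therefore, vanishing curvature and finite variance do not justify the tangent plane approximation.

Condition (2) has a long history. For a scalar parameter, Ivanov (1976) obtained polynomial tail bounds for the LSE, which Prakasa Rao (1984) and Hu (2004) extended to dependent errors. Sieders and Dzhaparidze (1987) gave exponential bounds for light-tailed errors. In dimension $p$, the method of Ibragimov and Has'minskii (1981) requires a moment of order strictly greater than $p$; see also Ivanov (1997).

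More generally, Sobolev's embedding and Rosenthal's inequality handle $s$ derivatives when there is a moment of order $q\ge2$ with $q>p/s$. The case $p<2s$ of Theorem 1 is thus routine. What is new is the necessity for each error distribution, and the sufficiency at the endpoint. There the embedding is false, and for $p>2s$ even the moment of order $p/s$ may be infinite.

Our proofs start from the usual observation. With the normalization $\theta_0=0$ and $f(0)=0$, which we adopt in all proofs, the LSE minimizes

$$G_n(\theta)=|f(\theta)|^2-2u'f(\theta),\qquad\text{so that }G_n(\widehat\theta_n)\le0.\tag{3}$$

Section 2 gives a two-sided maximal inequality for the noise term in (3), valid for all independent errors, with no moment assumptions. It shows that the worst case is accounted for by a single linear combination of the errors or by a single large error.

The role of the largest error in heavy-tailed regression is familiar from Han and Wellner (2019) and Kuchibhotla and Patra (2022). The latter authors bound envelopes by interpolation inequalities, as we do. Basu and Kuchibhotla (2025) and Chang (2026) give worst-case maximal inequalities for finite classes with prescribed envelope moments. Latała and Tkocz (2015) give two-sided bounds for general index sets, but require regular growth of all moments.

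Section 3 derives matching finite-sample bounds for the LSE, and a necessary and sufficient condition for triangular arrays. One consequence is the exact growth of $\gamma_n$ that permits the interchange in (1) when only the variances are controlled. For $p=4$, it is $\gamma_n^2/(\log n\log\log n)\to\infty$. Section 4 proves Theorem 1. All these results concern the worst case over a class of models; a particular model may need less.

## 2. MAXIMAL INEQUALITIES

Fix integers $p,s\ge1$. In this section, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $p$ and $s$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R^p$.

**Definition 2.** Let $\mathcal G$ consist of the $C^{s-1}$ maps $g:\mathbb R^p\to\mathbb R^n$ that vanish outside the unit ball and for which $\nabla^{s-1}g$ is 1-Lipschitz.

Integration inward from the boundary shows that $|\nabla^kg|\le1$ for $0\le k<s$. We use two operations repeatedly.

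*Cutting off.* Fix a $C^\infty$ function $\chi$, with values in $[0,1]$ and compact support in the open unit ball, that equals one for $|t|\le1/2$. Suppose $|\nabla^kh(0)|\le1$ for $0\le k<s$ and $\nabla^{s-1}h$ is 1-Lipschitz on the unit ball. Then Leibniz's rule gives $\chi h/C_0\in\mathcal G$, for a constant $C_0\ge1$.

*Gluing.* Suppose finitely many balls, with centers $z_k$ and radii $\rho_k$, have disjoint interiors, and $g_k\in\mathcal G$. Then

$$t\mapsto\sum\nolimits_k\rho_k^s\,g_k\big((t-z_k)/\rho_k\big)$$

has a 1-Lipschitz derivative of order $s-1$. It belongs to $\mathcal G$ if the balls lie in the unit ball.

Define an increasing function on $[0,1]$, with $\phi(0)=0$, by

$$\phi(v)=\begin{cases}\sqrt v&\text{if }p<2s,\\ \sqrt{v\log(e/v)}&\text{if }p=2s,\\ v^{s/p}&\text{if }p>2s.\end{cases}$$

For $x>0$ and $J\ge1$ put

$$\begin{aligned}L(x)&=\sup_{|a|\le1}\mathbb P\{|u'a|>x\},\\ \Lambda(x,J)&=\sup\Big\{\sum_{i\le n}\mathbb P\{\phi(v_i)|u_i|>x\}:\ 0\le v_i\le1,\ \sum_{i\le n}v_i\le J\Big\}.\end{aligned}$$

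Write $\Lambda(x)=\Lambda(x,1)$ and $H(x)=\min\{1,L(x)+\Lambda(x)\}$.

**Theorem 2.** *For all independent real random variables $u_1,\dots,u_n$ and all $x>0$,*

$$C^{-1}H(Cx)\ \le\ \Pi(x):=\sup_{g\in\mathcal G}\mathbb P\{\|u'g\|>x\}\ \le\ CH(x/C).$$

*The lower bound also holds if the supremum is restricted to $C^\infty$ maps.*

The proof needs a description of the possible heights of the coordinates of $g$.

**Lemma 1.** (i) *For each $g\in\mathcal G$ there are $v_i\ge0$ with $\sum_iv_i\le1$ and $\|g_i\|\le C_1\phi(v_i)$ for all $i$.*

(ii) *For all $v_i\ge0$ with $\sum_iv_i\le1$ there is a $C^\infty$ map $g\in\mathcal G$ with $\|g_i\|\ge c_1\phi(v_i)$ for all $i$.*

*Proof.* For (i) we use the frequency splitting of Brezis and Gallouët (1980). Almost everywhere $|\nabla^sg|^2\le p$, so the numbers $v_i=c\int|\nabla^sg_i|^2$ sum to at most one for a suitable $c$. If $v_i=0$ then $g_i=0$. In general, Poincaré's inequality gives

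$$\int(1+|\omega|^2)^s|\widehat g_i(\omega)|^2\,d\omega\le Cv_i,$$

where the hat denotes the Fourier transform.

Take a Schwartz kernel $k$ whose transform equals one near the origin and vanishes outside the unit ball. Put $k_\delta(t)=\delta^{-p}k(t/\delta)$. All moments of $k$ of positive order vanish, so Taylor's formula gives $\|g_i-g_i*k_\delta\|\le C\delta^s$. Fourier inversion and the Cauchy–Schwarz inequality, applied to $g_i*k_\delta$, now give

$$\|g_i\|\le C\delta^s+C\sqrt{v_i}\,\Big(\int_{|\omega|\le1/\delta}(1+|\omega|^2)^{-s}d\omega\Big)^{1/2}.$$

The choice $\delta=v_i^{1/p}$ proves (i) in all three cases.

For (ii) it suffices to construct a map supported in a cube of side 4 with $|\nabla^sg|\le C$, since a fixed rescaling then puts it in $\mathcal G$. If $p<2s$, take $g_i=\sqrt{v_i}\,\chi$.

Otherwise, discard the indices with $v_i=0$, and assign $i$ to level $j\ge0$ if $4^{-jp}\le v_i<4^{-(j-1)p}$. If level $j$ has $n_j$ members then $\sum_jn_j4^{-jp}\le1$. Finitely many cubes with sides in $\{1,\frac12,\frac14,\dots\}$ and total volume at most $4^p$ can be packed into a cube of side 4: place them as dyadic subcubes, in decreasing order of size.

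If $p>2s$, give each index of level $j$ its own cube of side $4^{-j}$. Let $g_i$ be a rescaled copy of $\chi$ inside that cube, with height $4^{-js}\ge c\phi(v_i)$.

If $p=2s$, we superimpose logarithmic peaks of the kind used by Moser (1971). For each of the $2^{jp}$ points $z$ in $2^{-j}\{0,\dots,2^j-1\}^p$, define

$$\Psi_z(t)=a_j\sum_{l=0}^j\chi\big(2^l(t-z)\big),\qquad a_j^{-2}=(j+1)2^{jp}.$$

The $s$th derivative of the $l$th summand vanishes outside the annulus $2^{-l-1}<|t-z|<2^{-l}$. For fixed $z$ these annuli are disjoint. At most $3^p2^{(j-l)p}$ points $z$ lie within distance $2^{-l}$ of a given $t$. Hence

$$\sum_z|\nabla^s\Psi_z(t)|^2\le Ca_j^2\sum_{l=0}^j2^{2ls}\,2^{(j-l)p}=C,\qquad\Psi_z(z)=\sqrt{j+1}\;2^{-jp/2}.$$

The vector $(\Psi_z)_z$ is supported in $[-1,2]^p$. Rescale it to a cube of side $2^{-j}$ and multiply it by $2^{-js}$. Its $s$th derivative is still bounded by a constant, and its $2^{jp}$ coordinates have height $\sqrt{j+1}\,2^{-jp}$. That height is at least $c\phi(v_i)$ for each $i$ of level $j$.

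Level $j$ needs $\lceil n_j2^{-jp}\rceil$ such cubes, with unused coordinates discarded. The total volume is at most $\sum_j(n_j4^{-jp}+2^{-jp})\le3$, so the cubes can be packed. $\square$

*Proof of Theorem 2.* We may assume $c_1\le1$.

*Lower bound.* The maps $\chi a/C_0$ show that $\Pi(x/C_0)\ge L(x)$.

Suppose $L(x)\le1/2$. Given weights $v_i$ with sum at most one, take $g$ from Lemma 1(ii), and points $t_i$ with $|g_i(t_i)|=\|g_i\|$. Define

$$A_i=\{c_1\phi(v_i)|u_i|>2x\},\qquad B_i=\Big\{\Big|\sum_{k\ne i}u_kg_k(t_i)\Big|\le x\Big\}.$$

The event $B_i$ is independent of $A_i$, and it has probability at least $1/2$ because $|g(t_i)|\le1$. Let $Z$ count the $i$ for which $A_i\cap B_i$ occurs, and let $\mu=\sum_i\mathbb PA_i$. Then $\mathbb EZ\ge\mu/2$, and $\mathbb EZ^2\le\mu+\mu^2$ by independence of the $A_i$. Therefore

$$\mathbb P\{\|u'g\|>x\}\ge\mathbb P\{Z>0\}\ge\frac{\mu}{4(1+\mu)}\ge\tfrac18\min(1,\mu).$$

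Whether or not $L(x)\le1/2$, it follows that $\Pi(x/C_0)\ge\frac18\min\{1,\Lambda(2x/c_1)\}$. Thus $9\,\Pi(x/C_0)\ge H(2x/c_1)$. Only $C^\infty$ maps have been used.

*Upper bound for symmetric errors.* We combine two recursions for $\Pi$. The first comes from the inequality of Hoffmann-Jørgensen (Ledoux and Talagrand 1991, Proposition 6.7). For a sum $S$ of independent symmetric random elements $X_i$ of a separable Banach space, it gives

$$\mathbb P\{\|S\|>3x\}\le4\,\mathbb P\{\|S\|>x\}^2+\mathbb P\{\max\nolimits_i\|X_i\|>x\}.$$

With $X_i=u_ig_i$ and Lemma 1(i), we get

$$\Pi(3x)\le4\Pi(x)^2+\Lambda(x/C_1).\tag{4}$$

The second recursion expresses the self-similarity of $\mathcal G$. For $0<\delta\le1$, cover the unit ball by $N\le(5/\delta)^p$ balls of radius $\delta/2$. Let $T_z$ be the Taylor polynomial of $g$, of degree $s-1$, at one of the centers $z$. Then

$$t\mapsto\chi(t)\,(g-T_z)(z+\delta t)/(C_0\delta^s)$$

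belongs to $\mathcal G$. On the small ball, $|u'T_z|$ is bounded by a sum of $d=d(p,s)$ terms $|u'\partial^\alpha g(z)|$, each with $|\partial^\alpha g(z)|\le1$. A union bound gives

$$\Pi(2x)\le Nd\,L(x/d)+N\,\Pi\big(x/(C_0\delta^s)\big).\tag{5}$$

Choose $\delta^s=(4C_03^j)^{-1}$, with the integer $j=j(p,s)$ so large that

$$N\,2^{1-2^j}\le1/2.$$

This is possible because $N$ grows at most exponentially in $j$.

Fix $x$ with $\Pi(x)>0$, and put $\epsilon=\Pi(x)/16$ and $\lambda=\Lambda(x/C_1)$. Since $\|u'g\|\le|u|$, the function $\Pi$ tends to zero at infinity. Repeated doubling therefore finds a $w\ge x$ with

$$\Pi(w)>\epsilon\ge\Pi(2w).$$

The numbers $b_l=\Pi(2\cdot3^lw)$ are nonincreasing, and $b_{l+1}\le4b_l^2+\lambda$ by (4). If $b_j>2\lambda$, then $b_{l+1}\le8b_l^2$ for every $l<j$, so $8b_j\le(8\epsilon)^{2^j}$. As $8\epsilon\le1/2$, in either case

$$b_j\le2\lambda+\epsilon\,2^{1-2^j}.$$

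Apply (5) at $w/2$ to get

$$\epsilon<\Pi(w)\le Nd\,L\big(x/(2d)\big)+2N\lambda+\epsilon/2.$$

Absorb the last term into the left side. Together with $\Pi\le1$, this proves the upper bound.

*Removal of symmetry.* If $L(x)>1/2$ then $\Pi(2x)\le2L(x)$. Otherwise, let $\widetilde u$ be an independent copy of $u$. Condition on $u$ and consider a point where $|u'g|$ is largest, to get

$$\tfrac12\,\mathbb P\{\|u'g\|>2x\}\le\mathbb P\{\|(u-\widetilde u)'g\|>x\}.$$

The functions $L$ and $\Lambda$ for $u-\widetilde u$ are at most $2L(\cdot/2)$ and $2\Lambda(\cdot/2)$. The symmetric case completes the proof. $\square$

Because $\mathcal G=-\mathcal G$, the lower bound has a one-sided form. There is a $C_2\ge1$ such that, for each $x>0$, some $C^\infty$ map $g\in\mathcal G$ satisfies

$$\mathbb P\{\sup\nolimits_tu'g(t)>x/C_2\}\ge H(x)/C_2.\tag{6}$$

We shall need to control several annuli around $\theta_0$ at once. A direct union bound would lose sharpness, so we use the following.

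**Corollary 1.** *Let the $u_i$ be independent, and let $g_0,g_1,\dots$ be maps in $\mathcal G$.*

(i) $\mathbb P\{\sup_k2^{-k}\|u'g_k\|>x\}\le CH(x/C)$.

(ii) *If $\mathbb Eu_i=0$ and $\mathbb Eu_i^2\le\sigma^2$, then for every integer $J\ge2$,*

$$\mathbb P\{\max\nolimits_{k<J}\|u'g_k\|>Cx\}\le C\Lambda(x,J)+CJ\sigma^2/x^2.$$

*Proof.* The radii $\rho_k=(1-2^{-1/s})2^{-k/s}$ sum to one, so balls of these radii fit along a diameter of the unit ball. Gluing $g_0,\dots,g_m$ gives a $g\in\mathcal G$ with $\|u'g\|=c\max_{k\le m}2^{-k}\|u'g_k\|$. Apply Theorem 2 and let $m\to\infty$ to get (i).

For (ii), we may assume $\eta:=\Lambda(x,J)\le1$. Fix $\lambda>2\eta/J$ and define

$$P_i(v)=\mathbb P\{\phi(v)|u_i|>x\},\qquad v_i^*=\sup\{v\in[0,1]:P_i(v)\ge\lambda v\}.$$

Monotonicity of $P_i$ gives $P_i(v_i^*)\ge\lambda v_i^*$. If $\sum_iv_i^*>J$, some partial sum would lie in $(J-1,J]$, giving the contradiction $\eta\ge\lambda(J-1)>\eta$. Hence $\sum_iv_i^*\le J$.

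Put $\bar u_i=u_i\mathbf 1\{\phi(v_i^*)|u_i|\le x\}$. Then $\sum_i\mathbb P\{\bar u_i\ne u_i\}\le\eta$. Moreover,

$$\mathbb P\{\phi(v)|\bar u_i|>x\}\le\lambda v\qquad\text{for }0\le v\le1,$$

because the probability is zero for $v\le v_i^*$ and is at most $P_i(v)$ otherwise.

By the Cauchy–Schwarz inequality, $\sum_i(\mathbb E\bar u_i)^2\le\sigma^2\eta$. Consequently $\mathbb E(\bar u'a)^2\le2\sigma^2$ for $|a|\le1$. Theorem 2, applied to $\bar u$ and each $g_k$, bounds the probability in (ii) by $\eta+CJ(\lambda+2\sigma^2/x^2)$. Let $\lambda$ decrease to $2\eta/J$. $\square$

## 3. LIMIT THEOREMS

With $s=1$, Theorem 2 identifies the worst-case tail of the LSE at every sample size.

**Theorem 3.** *Let $u_1,\dots,u_n$ be independent, with $n\ge p$, and define $H$ using $s=1$. Fix $K\ge3$ and $\gamma>0$. Let $W(x)$ be the supremum of $\mathbb P\{\gamma|\widehat\theta_n-\theta_0|>x\}$ over all $\Theta\subseteq\mathbb R^p$, all $\theta_0\in\Theta$, and all $f$ with*

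$$\gamma|\theta_1-\theta_2|\le|f(\theta_1)-f(\theta_2)|\le K\gamma|\theta_1-\theta_2|\qquad\text{on }\Theta.$$

*Then, for a constant $C$ depending only on $p$,*

$$C^{-1}H(Cx)\le W(x)\le CH\big(x/(CK)\big)\qquad\text{for all }x>0.$$

*Proof.* Rescale the parameter to make $\gamma=1$. By Kirszbraun's theorem, $f$ extends to a $K$-Lipschitz map from $\mathbb R^p$ to $\mathbb R^n$. The maps

$$g_k(t)=\frac{\chi(t)f(2^{k+2}xt)}{C_0K2^{k+2}x},\qquad k\ge0,$$

belong to $\mathcal G$. If $2^kx<|\widehat\theta_n|\le2^{k+1}x$, then (3) gives $u'f(\widehat\theta_n)>4^kx^2/2$, and so $2^{-k}\|u'g_k\|>x/(8C_0K)$. Corollary 1(i) gives the upper bound.

For the lower bound take $\Theta=\mathbb R^p$. Let $E$ be an $n\times p$ matrix with orthonormal columns, and put $\xi=|E'u|$. The linear model $f(\theta)=E\theta$ shows that $\mathbb P\{\xi>x\}\le W(x)$.

For $g\in\mathcal G$ and a point $z$ with $|z|=3x$, the model

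$$f(\theta)=2E\theta+x\,g\big((\theta-z)/x\big)$$

is also admissible. Suppose $\xi\le x$ and $\sup u'g>82x$. Then $G_n\ge-4x^2$ on $\{|\theta|\le x\}$. The point $\theta^*$ corresponding to the maximum of $u'g$ has $|\theta^*|\le4x$, and

$$G_n(\theta^*)<144x^2+16x^2-164x^2=-4x^2.$$

Thus $|\widehat\theta_n|>x$. It follows that $\mathbb P\{\sup u'g>82x\}\le2W(x)$. The same holds for $-g$, so $\Pi(82x)\le4W(x)$. Now apply Theorem 2. $\square$

For asymptotic linearity we work with triangular arrays, and write $\Lambda_n$ for the function $\Lambda$ of the $n$th row.

**Theorem 4.** *Suppose the errors in each row are independent, with zero means and variances at most $\sigma^2$. Let $s\ge2$ and $\gamma_n\to\infty$, and put $J_n=1+\lceil\log_2\gamma_n\rceil$. Consider the condition*

$$\begin{cases}\Lambda_n(\epsilon\gamma_n,J_n)\to0\ \text{ for every }\epsilon>0&\text{if }s=2,\\ \lim_{K\to\infty}\limsup_n\Lambda_n(K\gamma_n,1)=0&\text{if }s\ge3.\end{cases}\tag{7}$$

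(i) *If (7) holds, every consistent LSE in every $s$-regular model with scale $\gamma_n$ is asymptotically linear.*

(ii) *If (7) fails, then for each $\beta\in(0,1)$ there is an $s$-regular model with scale $\gamma_n$ whose LSE is consistent and satisfies*

$$\limsup\nolimits_n\mathbb P\{|\widehat\theta_n-\theta_0|\ge\gamma_n^{-\beta}\}>0.$$

*In particular, that LSE is not asymptotically linear.*

*Proof of (i).* Here constants may depend on the model. Put $\bar\theta_n=(D'D)^{-1}D'u$, which is $O_p(1/\gamma_n)$ by a second moment calculation. Choose $r_n\to0$ so slowly that $\widehat\theta_n$ and $\bar\theta_n$ both lie in $\{|\theta|\le r_n\}$ with probability tending to one.

Write $f(\theta)=D\theta+Q(\theta)+R(\theta)$, where $Q$ collects the Taylor terms of degrees $2,\dots,s-1$, and is zero if $s=2$. Uniformly for $|\theta|\le r_n$,

$$|Q(\theta)+R(\theta)|\le C\gamma_n|\theta|^2,\qquad|u'Q(\theta)|\le O_p(\gamma_n)|\theta|^2.\tag{8}$$

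For $0\le k<J_n$ put $\rho_k=2^{-k}r_n$. For large $n$ and a suitable $C$, the maps

$$g_k(t)=\chi(t)R(2\rho_kt)/(C\gamma_n\rho_k^s)$$

belong to $\mathcal G$. Given $|\theta|\le r_n$, take the largest $k<J_n$ with $|\theta|\le\rho_k$. Either $\rho_k\le2|\theta|$ or $\rho_k\le1/\gamma_n$. Hence

$$\sup_{|\theta|\le r_n}\frac{|u'R(\theta)|}{1+\gamma_n^2|\theta|^2}\le\frac C{\gamma_n}\max_{k<J_n}\rho_k^{s-2}\|u'g_k\|.\tag{9}$$

If $s=2$, the right side is $o_p(1)$ by Corollary 1(ii) and (7), since $J_n/\gamma_n^2\to0$. If $s\ge3$, it is at most $Cr_n\gamma_n^{-1}\max_k2^{-k}\|u'g_k\|$. This is $O_p(r_n)$ by Corollary 1(i), condition (7), and the bound $L(x)\le\sigma^2/x^2$.

From (8) and (9), uniformly for $|\theta|\le r_n$,

$$G_n(\theta)=|D(\theta-\bar\theta_n)|^2-|D\bar\theta_n|^2+o_p(1+\gamma_n^2|\theta|^2).$$

We finish as in Chernoff (1954) and Pollard and Radchenko (2006). The inequality $G_n(\widehat\theta_n)\le G_n(\bar\theta_n)$ and the eigenvalue bound give

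$$\gamma_n^2|\widehat\theta_n-\bar\theta_n|^2\le o_p(1)\big(1+\gamma_n^2|\widehat\theta_n-\bar\theta_n|^2\big),$$

which proves (i).

*Proof of (ii).* Let $\Theta$ be the closed unit ball. With $E$ and $\xi=O_p(1)$ as in the proof of Theorem 3, put $D=\gamma_np^{-1/2}E$. Along a subsequence on which (7) fails we use models of the form

$$f(\theta)=D\theta+A\gamma_n\sum_{k<M}\rho_k^s\,g_k\big((\theta-z_k)/\rho_k\big),\qquad\rho_k=4^{-k}\rho_0,\quad|z_k|=2\rho_k.$$

For other $n$ we use $f(\theta)=D\theta$. The constant $A$ will not depend on $n$, and we shall arrange that $g_k\in\mathcal G$, $\rho_0\to0$ and $\rho_{M-1}\ge\gamma_n^{-\beta}$.

The $k$th summand is supported in a ball $B_k\subseteq\{\rho_k\le|\theta|\le3\rho_k\}$. These balls are disjoint and avoid the origin, so the model is $s$-regular with scale $\gamma_n$. Outside them,

$$G_n(\theta)\ge|D\theta|^2-2\xi|D\theta|\ge-\xi^2.\tag{10}$$

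By (3), either $|\widehat\theta_n|\le3\rho_0$ or $|D\widehat\theta_n|\le2\xi$. The LSE is therefore consistent.

For large $n$ we have $|f|\le4\gamma_n\rho_k$ on $B_k$. Suppose $\xi\le\gamma_n^{1-\beta}$, an event with probability tending to one, and suppose

$$A\rho_k^{s-2}\sup u'g_k>12\gamma_n\qquad\text{for some }k<M.\tag{11}$$

At the point of $B_k$ corresponding to the maximum of $u'g_k$,

$$G_n<(16+6-24)\gamma_n^2\rho_k^2\le-\xi^2.$$

By (10), the LSE lies in one of the balls, so $|\widehat\theta_n|\ge\gamma_n^{-\beta}$. It remains to keep the probability of (11) away from zero.

*The case $s\ge3$.* Along a subsequence there are $K_n\to\infty$ with $\Lambda_n(K_n\gamma_n)\ge\eta>0$. By monotonicity we may assume $K_n\le\gamma_n^\beta$. Take $M=A=1$ and $\rho_0^{s-2}=12C_2/K_n$. Then $\rho_0\to0$, and $\rho_0\ge\gamma_n^{-\beta}$ eventually. Inequality (6), with $x=K_n\gamma_n$, supplies $g_0$.

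*The case $s=2$.* There are $\epsilon,\eta>0$ and, along a subsequence, weights $v_i\in[0,1]$ with

$$\sum_iv_i\le J_n,\qquad\sum_i\mathbb P\{\phi(v_i)|u_i|>\epsilon\gamma_n\}\ge\eta.$$

Start from singletons, and merge groups of indices as long as some two have combined weight at most one. This leaves at most $2J_n$ groups, each of weight at most one.

Take $\rho_0=\gamma_n^{-\beta/2}$ and $M=1+\lfloor(\beta/2)\log_4\gamma_n\rfloor$. Then $\rho_{M-1}\ge\gamma_n^{-\beta}$, and $M/J_n$ is bounded away from zero. Keep the $M$ groups with the largest contributions $\mu_k$ to the sum of probabilities, adding empty groups if necessary. The total $\sum_k\mu_k$ is bounded away from zero.

Apply (6) to each group separately. It gives a map $g_k$, using only the coordinates of that group, with

$$\mathbb P\{\sup u'g_k>\epsilon\gamma_n/C_2\}\ge\min(1,\mu_k)/C_2.$$

These events are independent, so the probability of their union is bounded away from zero. With $A=12C_2/\epsilon$, that union is the event (11). $\square$

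> **Remark.** The factor $J_n$ appears only for $s=2$. In that case the permitted departure from the tangent plane and the squared distance $|f(\theta)|^2$ both scale like $|\theta|^2$. Each of about $\log\gamma_n$ annuli then offers an equally good place to fit an outlier.

Theorem 4 determines how much information is needed when nothing is known about the errors beyond their first two moments.

**Corollary 2.** *Fix $\sigma>0$ and $\gamma_n\to\infty$, and put*

$$w_n=\begin{cases}1&\text{if }p\le3,\\ \log n\,\log\log n&\text{if }p=4,\\ n^{1-4/p}(\log n)^{4/p}&\text{if }p\ge5.\end{cases}$$

*Consistent LSEs are asymptotically linear, for all 2-regular models with scale $\gamma_n$ and all error arrays as in Theorem 4, if and only if $\gamma_n^2/w_n\to\infty$.*

*Proof.* Let $v=\min(1,J_n/n)$. Chebyshev's inequality and the concavity of $\phi^2$ give

$$\Lambda_n(\epsilon\gamma_n,J_n)\le\sigma^2n\phi(v)^2/(\epsilon\gamma_n)^2.$$

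Conversely, for large $n$ let each error take the values $\pm a$, where $a=2\gamma_n/\phi(v)$, with probability $\sigma^2/(2a^2)$ each, and be zero otherwise. Then $\Lambda_n(\gamma_n,J_n)\ge\sigma^2n\phi(v)^2/(4\gamma_n^2)$.

Replacing $J_n$ by $\log\gamma_n$ changes these bounds only by constant factors. Thus (7) holds for all arrays exactly when $F_n(\gamma_n)\to0$, where

$$F_n(\gamma)=n\gamma^{-2}\,\phi\big(\min\{1,(\log\gamma)/n\}\big)^2.$$

For $p\le3$ we have $F_n(\gamma)\le\gamma^{-2}\log\gamma$, which settles that case. For $p\ge4$, substitution shows that $F_n(b\sqrt{w_n})$ is eventually bounded away from zero and infinity, for each fixed $b>0$. Also $\gamma F_n(\gamma)$ is nonincreasing for $\gamma\ge e$, because both $\phi(\min\{1,t\})^2/t$ and $(\log\gamma)/\gamma$ are nonincreasing. These two facts give the equivalence. $\square$

## 4. ANALYSIS OF IID ERRORS: THE COUNTEREXAMPLES

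We now prove Theorem 1, with $s=1$ corresponding to part (a). The errors are iid with mean zero and variance $\sigma^2$. The substitution $x=1/\phi(v)$, or Chebyshev's inequality if $p<2s$, shows that $T(p,s)$ is equivalent to

$$\tau:=\sup_{0<v\le1}v^{-1}\,\mathbb P\{\phi(v)|u_1|>1\}<\infty.$$

**Lemma 2.** (i) *If $\tau<\infty$, then $\Lambda_n(x,J)\le\tau J/x^2$ for all $n$, all $J\ge1$ and all $x\ge1$.*

(ii) *If $\tau=\infty$, then for all $x,\epsilon>0$ there are an $m$ and a $C^\infty$ map $g\in\mathcal G$ with $m$ coordinates such that $\mathbb P\{\sup u'g>x\}\ge1-\epsilon$.*

*Proof.* The ratio $\phi(v)/\sqrt v$ is nonincreasing, so $\phi(v)/x\le\phi(v/x^2)$ for $x\ge1$. Hence $\mathbb P\{\phi(v)|u_1|>x\}\le\tau v/x^2$, which proves (i).

For (ii), fix $w>0$. There is a $b\ge1$ with $\phi(bv)\ge w\phi(v)$ for all small $v$. Using $m=\lfloor1/(bv)\rfloor$ weights equal to $bv$, we get

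$$\Lambda_m(w)\ge m\,\mathbb P\{\phi(v)|u_1|>1\}.$$

The right side is unbounded as $v\to0$. By (6), some smooth $g$ therefore has $\mathbb P\{\sup u'g>w/C_2\}\ge1/C_2$.

Glue $M$ copies of $g$, on disjoint sets of coordinates, into balls of radius $1/M$. The supremum for the resulting map exceeds $wM^{-s}/C_2$ with probability at least $1-(1-1/C_2)^M$. Choose $M$ according to $\epsilon$, and then $w$ according to $x$. $\square$

4.1. **Sufficiency.** If $T(p,1)$ holds, Lemma 2(i) gives $H(x)\le(\sigma^2+\tau)/x^2$ for $x\ge1$, uniformly in $n$. Theorem 3 then gives root-$n$ consistency under (2).

If $s\ge2$ and $T(p,s)$ holds, Lemma 2(i) gives (7) for every $\gamma_n\to\infty$, and Theorem 4(i) applies.

4.2. **Necessity.** Suppose $\tau=\infty$. Let $\Theta$ be the closed unit ball, with $\theta_0=0$. We build one sequence $f_1,f_2,\dots$ in which runs of linear observations alternate with blocks of nonlinear ones.

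The linear observations cycle through the $p$ coordinates of $\theta$. By the end of run $k$ there have been $\Gamma_k^2$ of them in all, where the $\Gamma_k$ are increasing multiples of $p$. Run $k$ is followed by block $k$, which has $m_k$ observations, error vector $u^{(k)}$, and regression function

$$h_k(\theta)=\rho_k^{s-1}g_k\big((\theta-z_k)/\rho_k\big),\qquad|z_k|=2\rho_k,\quad g_k\in\mathcal G\cap C^\infty.$$

*Choice of constants.* Put $\rho_0=1$. Once the earlier blocks have been chosen, let

$$Y_k=\max_{l<k}\|(u^{(l)})'h_l\|,\qquad Y_1=0,$$

and choose $A_k\ge k$ with $\mathbb P\{Y_k>A_k\}\le1/k$. We require

$$\rho_k=A_k/\Gamma_k\le\rho_{k-1}/4,\qquad\mathbb P\{\sup(u^{(k)})'h_k>10A_k^2\}\ge1-1/k.\tag{12}$$

If $s\ge2$, first choose $\Gamma_k$ large, and then obtain $m_k$ and $g_k$ from Lemma 2(ii). If $s=1$, the second requirement does not involve $\rho_k$. In that case choose $m_k$ and $g_k$ first, and then take $\Gamma_k$ so large that also $\Gamma_k^2\ge m_1+\dots+m_k$.

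*Regularity.* The map $h_k$ is supported in a ball $B_k\subseteq\{\rho_k\le|\theta|\le3\rho_k\}$, and these balls are disjoint. Thus $|f(\theta)-D\theta|\le1$ for all $n$ and $\theta$. The number of linear observations among the first $n$ equals $\gamma_n^2$, and $D'D$ is diagonal, with diagonal entries that differ by at most one.

If block $k$ is the last to have begun by time $n$, the derivative of order $s-1$ of the nonlinear part has Lipschitz constant at most $1/\rho_k\le\Gamma_k\le\gamma_n$. For $s\ge2$ the model is therefore $s$-regular. For $s=1$ we have $n/2\le\gamma_n^2\le n$, and (2) holds for $n\ge p$ with $k_1=1/(4p)$ and $k_2=2$.

*Consistency.* Keep this meaning of $k=k(n)$. Let $\xi_n$ be the length of the projection of $u$ onto the column space of $D$, so that $\mathbb E\xi_n^2=p\sigma^2$. The event

$$\Omega_n=\{\xi_n^2\le A_k,\ Y_k\le A_k\}$$

has probability tending to one. On $\Omega_n$, for $\theta\notin B_k$,

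$$G_n(\theta)\ge|D\theta|^2-2\sqrt{A_k}\,|D\theta|-2A_k\ge-3A_k.\tag{13}$$

If $|\theta|>3\rho_k$ then $|D\theta|\ge3A_k/\sqrt p$, and the middle expression is positive for large $k$. By (3), $|\widehat\theta_n|\le3\rho_k$ on $\Omega_n$ for large $n$. The LSE is consistent.

*Failure of the rate.* Let $n$ be the last index of block $k$, so that $\gamma_n=\Gamma_k$. On $B_k$ we have $|D\theta|\le3A_k$ and $|h_k|\le1$, and the earlier blocks vanish. On the intersection of $\Omega_n$ with the event in (12),

$$\min_{B_k}G_n\le9A_k^2+6A_k^{3/2}+1-20A_k^2\le-4A_k^2.$$

Comparison with (13) forces $\widehat\theta_n\in B_k$. Along these sample sizes, with probability tending to one,

$$\gamma_n|\widehat\theta_n-\theta_0|\ge\Gamma_k\rho_k=A_k\to\infty.$$

This rules out root-$n$ consistency when $s=1$ and asymptotic linearity when $s\ge2$, and completes the proof of Theorem 1. $\square$
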